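# VERTICAL BLOCK WEAK HIDDEN $Z$-MATRICES AND LEAST ELEMENTS FOR SOLVABLE GENERALIZED LINEAR COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohan and Neogy showed that the vertical block hidden $Z$-matrices are those for which every feasible generalized linear complementarity problem is solved by a least element under a fixed simplicial cone ordering. We introduce a strictly larger class for which every solvable problem is solved in this way. For this class one linear program, with a cost depending only on the matrix, finds a solution or shows that none exists. We prove the converse whenever the solvable right-hand sides form the closure of a connected open set, which covers all nondegenerate matrices and all $Q_0$-matrices. Membership in the new class is coNP-hard.

**Key words.** generalized linear complementarity problem, hidden $Z$-matrices, least element, principal pivoting, complementary range

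**AMS subject classification.** 90C33

**1. Introduction.** For a square matrix $M$ and a vector $q$, the linear complementarity problem asks for $z\ge 0$ such that $w=q+Mz\ge 0$ and $w^tz=0$; see Cottle, Pang, and Stone [4]. In the generalization due to Cottle and Dantzig [1], the rows of $M\in R^{m\times k}$ are divided into $k$ nonempty blocks of sizes $m_1,\ldots,m_k$, and one seeks $w\in R^m$ and $z\in R^k$ with

$$w=q+Mz,\quad w\ge 0,\quad z\ge 0, \tag{1.1}$$

$$\min(z_j,w^j_1,\ldots,w^j_{m_j})=0,\quad j=1,\ldots,k. \tag{1.2}$$

We write VLCP$(q,M)$ for this problem. It is *feasible* if (1.1) can be satisfied, and *solvable* if (1.1) and (1.2) can be satisfied together. If every feasible VLCP$(q,M)$ is solvable, $M$ is a $Q_0$-*matrix*.

The link between least elements and $Z$-matrices, whose off-diagonal entries are nonpositive, goes back to Cottle and Veinott [5]. Mangasarian [12] found a wider class of square matrices, now called hidden $Z$, whose complementarity problems are linear programs. Cottle and Pang [3] and Pang [16] explained his result by cone orderings. Later work on this class includes [7] and [10].

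Ebiefung and Kostreva [8] treated vertical block $Z$-matrices. Mohan and Neogy [14] then asked for the largest class of vertical block matrices whose problems have the least element property and can thus be solved by one linear program. They proved that vertical block hidden $Z$-matrices are the answer when a least element solution is demanded for every feasible $q$. Klaus [11] described the same class through the dual linear program.

That demand forces $M$ to be a $Q_0$-matrix, which is more than a linear programming method needs. Suppose that the least element is a solution whenever some solution exists. Then one linear program still settles the problem, since an optimum that violates (1.2) proves that there is no solution. Mangasarian [13] studied solvable problems with a cost that may depend on $q$. Here, as in [14], the cost and the ordering depend on $M$ alone.

We introduce vertical block weak hidden $Z$-matrices and show that they have this property. Conversely, every matrix with the property belongs to this class, provided that its set of solvable $q$ is the closure of a connected open set. The proviso holds for $Q_0$-matrices, where we recover the class of [14]. It also holds for nondegenerate matrices, and hence for almost every matrix. The new class contains an open set of matrices that are not hidden $Z$. We do not characterize the matrices for which the proviso fails.

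Section 2 sets up the notation and defines the class. Section 3 proves the least element theorem and its converse. Section 4 compares the class with the hidden $Z$-matrices and proves that membership is coNP-hard.

**2. Definitions and notation.** Vector inequalities are componentwise, $e$ is a vector of ones, and $e_j$ is a unit vector. The cone generated by the columns of $X$ is $\mathrm{Pos}(X)$; it is *simplicial* if $X$ is square and nonsingular. A convex cone $C$ is *pointed* if $C\cap(-C)=\{0\}$. A point $\bar z$ of a set $S$ is its $C$-*least element* if $S\subseteq\bar z+C$.

A vertical block matrix is a *vertical block $Z$-matrix* if, for each $j$, its $j$th block is nonpositive outside column $j$. The matrix $M$ is *vertical block hidden $Z$* if there is a square $Z$-matrix $X$ such that $Y=MX$ is a vertical block $Z$-matrix and $r^tX+s^tY>0$ for some $r,s\ge0$. Put $\mathrm{FEA}(q,M)=\{z\ge0:q+Mz\ge0\}$.

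THEOREM 2.1 (Mohan and Neogy [14, Theorems 3.1 and 3.2]). *The matrix $M$ is vertical block hidden $Z$ if and only if there is a simplicial cone $C$ such that every nonempty $\mathrm{FEA}(q,M)$ has a $C$-least element that solves VLCP$(q,M)$.*

It is convenient to treat $z$ and $w$ alike. Let $A\in R^{(m+k)\times k}$ be obtained by adjoining the row $e_j^t$ to the $j$th block of $M$, for every $j$. Let $J_j$ be the set of row indices of the enlarged block, and write $j(a)=j$ for $a\in J_j$. Let $b$ be $q$ with zeros inserted in the new positions. Then $y=Az+b$ lists the coordinates of $z$ and $w$. The point $z$ is feasible when $y\ge0$, and it is a solution when, in addition, $y$ has a zero in every block.

A *basis* is a set $\beta$ of $k$ row indices for which the submatrix $A_\beta$ is nonsingular. Put

$$z^\beta=-A_\beta^{-1}b_\beta,\qquad y^\beta=Az^\beta+b,\qquad T^\beta=AA_\beta^{-1}.$$

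For any $z$, the vector $y=Az+b$ satisfies

$$A_\beta(z-z^\beta)=y_\beta,\qquad y=y^\beta+T^\beta y_\beta. \tag{2.1}$$

The vector $y^\beta$ vanishes on $\beta$. Its other $m$ coordinates can be prescribed arbitrarily, and they determine $q=w-Mz$. Hence $\Gamma_\beta=\{q:y^\beta\ge0\}$ is a simplicial cone in $R^m$.

A basis is *complementary* if it has one index $\beta_j$ in each $J_j$. Its rows are then ordered by blocks. For $a\in J_j$, the *exchange* $\beta[a]$ replaces $\beta_j$ by $a$. With $T=T^\beta$ we have

$$\det A_{\beta[a]}=T_{aj}\det A_\beta. \tag{2.2}$$

If $T_{aj}\ne0$, then $T'=T^{\beta[a]}$ is given by the pivot formulas

$$T'_{cj}=\frac{T_{cj}}{T_{aj}},\qquad T'_{cl}=T_{cl}-\frac{T_{cj}T_{al}}{T_{aj}}\quad(l\ne j). \tag{2.3}$$

A row vector $p^tA_\beta^{-1}$ changes by the same rule. Moreover,

$$z^{\beta[a]}=z^\beta+\theta A_\beta^{-1}e_j,\qquad y^{\beta[a]}_{\beta_j}=\theta,\qquad\text{where }\theta=-y^\beta_a/T_{aj}. \tag{2.4}$$

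DEFINITION 2.1. *Let $\beta$ be a complementary basis. A row $a$ is a* barrier row *at $\beta$ if $T^\beta_{a,j(a)}\le0$. A block is* free *at $\beta$ if it contains no barrier row.*

No row of $\beta$ is a barrier row, since $T^\beta_{\beta_j,j}=1$.

DEFINITION 2.2. *The matrix $M$ is a* vertical block weak hidden $Z$-matrix *if there are a vector $p\in R^k$ and a nonempty family $\mathcal B$ of complementary bases such that, for every $\beta\in\mathcal B$,*

(i) $p^tA_\beta^{-1}>0$;

(ii) *$\beta[a]\in\mathcal B$ whenever $a$ is not a barrier row at $\beta$;*

(iii) *$T^\beta_{a,j(c)}\le0$ whenever $a$ and $c$ are barrier rows at $\beta$.*

*Remark* 2.1. For square $M$, complementary bases correspond to index sets $\alpha$ with $\det M_{\alpha\alpha}\ne0$. The rows of $T^\beta$ outside $\beta$ form the principal pivot transform of $M$ on $\alpha$. Condition (ii) asks for closure under positive diagonal pivots. Condition (iii) asks that the principal submatrix of the transform on the nonpositive diagonal entries be nonpositive.

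Condition (i), imposed on all complementary choices of rows, is the known dual description of hidden $K$-matrices; see [17], [15], and [11, Theorem 3.15]. Conditions of order two on principal pivot transforms were used for another class by Cottle and Guu [2].

DEFINITION 2.3. *The* complementary range $\mathrm{RAN}(M)$ *is the set of $q$ for which VLCP$(q,M)$ is solvable. A subset of $R^m$ is* solid *if it is the closure of a connected open set. The matrix $M$ is* nondegenerate *if every choice of one row from each $J_j$ is a basis.*

Nondegeneracy excludes only the zero sets of finitely many nonzero polynomials in the entries of $M$. The next lemma uses the familiar geometry of adjacent complementary cones [4, Chapter 6].

LEMMA 2.1. *Let $\mathcal B$ be a nonempty family of complementary bases, any two of which are joined by a chain of exchanges within $\mathcal B$. Then $\bigcup_{\beta\in\mathcal B}\Gamma_\beta$ is solid.*

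*Proof.* Let $\beta$ and $\beta[a]$ be distinct members of $\mathcal B$, with $a\in J_j$. By (2.4), their cones share the facet on which $y^\beta_a=0$. They lie on opposite sides of it if $T^\beta_{aj}>0$, and on the same side if $T^\beta_{aj}<0$. In the first case their union contains an open ball meeting both interiors. In the second case the interiors meet. The interiors of all the cones, together with these balls, form a connected open set whose closure is the union. □

PROPOSITION 2.1. *If $M$ is nondegenerate or a $Q_0$-matrix, then $\mathrm{RAN}(M)$ is solid.*

*Proof.* In the first case, apply Lemma 2.1 to the family of all complementary bases. In the second, $\mathrm{RAN}(M)=\mathrm{Pos}(I,-M)$ is closed and convex and has an interior point. □

**3. Least element property.** In the next two lemmas, $p$ and $\mathcal B$ are as in Definition 2.2. The first lemma gives exchanges that preserve a barrier row.

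LEMMA 3.1. *Let $a$ be a barrier row at $\beta\in\mathcal B$, and let $T^\beta_{ai}>0$. Then block $i$ is free at $\beta$. Moreover, for every $c\in J_i$, we have $\beta[c]\in\mathcal B$, and $a$ is a barrier row at $\beta[c]$.*

*Proof.* Block $i$ is free by (iii). Thus $i$ differs from $j=j(a)$, and $\beta'=\beta[c]\in\mathcal B$ by (ii). Put $r=\beta_i$, $T'=T^{\beta'}$, and $\pi=p^tA_{\beta'}^{-1}>0$. By (2.3), $T'_{ai}>0$ and $T'_{ri}>0$.

Suppose that $T'_{aj}>0$. Then both $\beta'[a]$ and $\beta'[r]=\beta$ belong to $\mathcal B$. Condition (i) for these two bases gives

$$\pi_i-\pi_j\frac{T'_{ai}}{T'_{aj}}>0,\qquad \pi_j-\pi_i\frac{T'_{rj}}{T'_{ri}}>0.$$

Consequently

$$T'_{aj}>T'_{ai}\frac{\pi_j}{\pi_i}>T'_{ai}\frac{T'_{rj}}{T'_{ri}}.$$

Applying (2.3) to the exchange from $\beta'$ back to $\beta$, we obtain $T^\beta_{aj}>0$. This contradicts the assumption that $a$ is a barrier row at $\beta$. □

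Say that a block $l$ is *low* for a vector $d\in R^k$ if $(Ad)_c\le0$ for some $c\in J_l$. This notion does not refer to a basis. The following comparison lemma takes the place of the semilattice argument in [14].

LEMMA 3.2. *Let $\beta\in\mathcal B$ and $A_\beta d\ge0$. If every block that is free at $\beta$ is low for $d$, then $(Ad)_a\le0$ for every barrier row $a$ at $\beta$.*

*Proof.* Put $T=T^\beta$ and $x=A_\beta d$, so that $Ad=Tx$. We use induction on the size of the support $S$ of $x$, for all $\beta\in\mathcal B$ at once. If $S$ is empty, then $d=0$.

Let $F$ be the set of blocks in $S$ that are free at $\beta$. For $l\in F$, choose $c_l\in J_l$ with $(Tx)_{c_l}\le0$. Then $x$ lies in the pointed polyhedral cone

$$E=\{\xi\ge0:\ \xi_l=0\ (l\notin S),\ \ (T\xi)_{c_l}\le0\ (l\in F)\}.$$

For every $\xi\in E$, the vector $A_\beta^{-1}\xi$ satisfies the hypothesis of the lemma, because a block $l\notin S$ is low through its row $\beta_l$. The conclusion is a system of linear inequalities, so it suffices to prove it on the extreme rays of $E$. Rays with smaller support are covered by induction.

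We may therefore assume that $x$ spans an extreme ray and has support $S$. At least $|S|-1$ of the inequalities indexed by $F$ are then active. Thus

$$G=\{l\in F:(Tx)_{c_l}=0\}\quad\text{satisfies}\quad |S\setminus G|\le1.$$

In particular, at most one block is not low.

Suppose that $(Ad)_a>0$ for some barrier row $a$. We can choose $a$ so that every block other than $j(a)$ is low. Indeed, a block that is not low is not free, and any of its barrier rows will serve.

It is enough to find $i\in G$ such that $a$ is a barrier row at $\beta[c_i]$. To see this, note that $\beta[c_i]\in\mathcal B$, and that $A_{\beta[c_i]}d$ is $x$ with its $i$th coordinate replaced by zero. Every block that is free at $\beta[c_i]$ differs from $j(a)$ and so is low. Induction then gives $(Ad)_a\le0$, a contradiction.

Since $(Tx)_a>0$, there is an $h\in S$ with $T_{ah}>0$, and $h\in F$ by (iii). If such an $h$ lies in $G$, then $i=h$ works by Lemma 3.1. Otherwise

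$$S=G\cup\{h\},\qquad T_{ai}\le0\quad(i\in G).$$

Put $\beta'=\beta[c_h]$ and $T'=T^{\beta'}$. By Lemma 3.1, $\beta'\in\mathcal B$ and $a$ is a barrier row at $\beta'$. We have

$$0<(Ad)_a=\sum_{i\in G}T'_{ai}x_i+T'_{ah}(Ad)_{c_h}.$$

The last term is nonpositive, since $T'_{ah}>0$. Hence $T'_{ai}>0$ for some $i\in G$. By Lemma 3.1, block $i$ is free at $\beta'$, the basis $\beta''=\beta'[c_i]$ belongs to $\mathcal B$, and $a$ is a barrier row at $\beta''$.

Write

$$u=T_{ah}>0,\qquad v=T_{ai}\le0,\qquad f=\frac{T_{c_ih}}{T_{c_ii}},\qquad g=\frac{T_{c_hi}}{T_{c_hh}}.$$

Both denominators are positive, because $i$ and $h$ are free at $\beta$. By (2.3),

$$v-ug=T'_{ai}>0,\qquad 1-fg=\frac{T'_{c_ii}}{T_{c_ii}}>0,\qquad T^{\beta''}_{ah}=\frac{u-vf}{(1-fg)\,T_{c_hh}}.$$

If $f\ge0$, then $u-vf\ge u>0$. If $f<0$, then $u-vf=u(1-fg)-(v-ug)f>0$. So $T^{\beta''}_{ah}>0$. A third application of Lemma 3.1 shows that $a$ is a barrier row at $\beta''[\beta_h]=\beta[c_i]$, as required. □

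THEOREM 3.1. *Let $M$ be a vertical block weak hidden $Z$-matrix, with $p$ as in Definition 2.2. There is a simplicial cone $C$ such that, for every $q\in\mathrm{RAN}(M)$, the set $\mathrm{FEA}(q,M)$ has a $C$-least element. This element solves VLCP$(q,M)$ and is the unique minimizer of $p^tz$ over $\mathrm{FEA}(q,M)$. Moreover, $\mathrm{RAN}(M)$ is solid.*

*Proof.* Fix $q$, and choose $\beta\in\mathcal B$ to maximize $p^tz^\beta$. Then

$$y^\beta_c\ge0\quad\text{for every row }c\text{ that is not a barrier row at }\beta. \tag{3.1}$$

For if such a row had $y^\beta_c<0$, then $\beta[c]\in\mathcal B$ by (ii), and $p^tz^{\beta[c]}>p^tz^\beta$ by (2.4) and (i).

Let $z$ solve VLCP$(q,M)$, and put $y=Az+b$ and $d=z-z^\beta$. Then $A_\beta d=y_\beta\ge0$. Each free block has a row $c$ with $y_c=0$, and (3.1) gives $(Ad)_c=-y^\beta_c\le0$. By Lemma 3.2, every barrier row $a$ satisfies

$$y^\beta_a=y_a-(Ad)_a\ge0.$$

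Thus $y^\beta\ge0$, and $z^\beta$ is a solution.

Let $\tilde p$ be any vector satisfying (i) for all members of $\mathcal B$. By (2.1), every feasible $z'\ne z^\beta$ has $0\ne A_\beta(z'-z^\beta)\ge0$, and so $\tilde p^{\,t}(z'-z^\beta)>0$. Taking $\tilde p=p$ shows that $z^\beta$ is the unique minimizer. The admissible vectors $\tilde p$ form a nonempty open set independent of $q$. Take $k$ linearly independent ones as the rows of $X^{-1}$. Then $z^\beta$ is the least element for $C=\mathrm{Pos}(X)$.

We have also shown that $\mathrm{RAN}(M)=\bigcup_{\beta\in\mathcal B}\Gamma_\beta$. The bases reachable from one member of $\mathcal B$ by the exchanges in (ii) again satisfy Definition 2.2, so the same identity holds for that subfamily. By Lemma 2.1, $\mathrm{RAN}(M)$ is solid. □

For the converse, the ordering cone need not be simplicial or even closed.

THEOREM 3.2. *Let $M$ be a vertical block matrix with $\mathrm{RAN}(M)$ solid. Suppose that one of the following holds.*

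(a) *There is a pointed convex cone $C$ such that, for every $q\in\mathrm{RAN}(M)$, the set $\mathrm{FEA}(q,M)$ has a $C$-least element that solves VLCP$(q,M)$.*

(b) *There is a vector $p_0$ such that, for every $q\in\mathrm{RAN}(M)$, the minimum of $p_0^tz$ over $\mathrm{FEA}(q,M)$ is attained, and every optimal extreme point solves VLCP$(q,M)$.*

*Then $M$ is a vertical block weak hidden $Z$-matrix.*

*Proof.* We first show that (a) implies (b). Let $D$ consist of those columns of the matrices $A_\beta^{-1}$, over all bases $\beta$, that lie in $C$. Since $C$ is pointed, no nontrivial nonnegative combination of this finite set is zero. Gordan's theorem gives $p_0$ with $p_0^td>0$ for all $d\in D$.

A $C$-least element $\bar z$ is an extreme point, and its cone of feasible directions lies in $C$. An extreme ray of that cone is annihilated by $k-1$ independent rows active at $\bar z$, and another active row is positive on it. The ray is therefore generated by a member of $D$. Hence $\bar z$ is the unique minimizer of $p_0^tz$, and (b) holds.

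Now assume (b). Duality at $q=0$ gives $p_0\in\mathrm{Pos}(A^t)$. This cone has an interior point, so we can choose $p\in\mathrm{Pos}(A^t)$ near $p_0$ with the following two properties for every basis $\beta$. No coordinate of $p^tA_\beta^{-1}$ is zero, and $p^tA_\beta^{-1}>0$ implies $p_0^tA_\beta^{-1}\ge0$. Call $\beta$ *dual feasible* if $p^tA_\beta^{-1}>0$. Let $\mathcal B$ be the family of all dual feasible complementary bases. Condition (i) holds by construction.

By linear programming duality, every feasible $q$ lies in $\Gamma_\beta$ for some dual feasible $\beta$. For any such $\beta$, the point $z^\beta$ is the unique minimizer of $p^tz$ and is an optimal extreme point for $p_0^tz$. Uniqueness gives

$$\beta,\gamma\in\mathcal B,\quad q\in\Gamma_\beta\cap\Gamma_\gamma\quad\Longrightarrow\quad y^\beta_c=0\ \text{ for all }c\in\gamma. \tag{3.2}$$

In particular, distinct members of $\mathcal B$ have cones with disjoint interiors.

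Suppose that a solvable $q$ is interior to $\Gamma_\beta$, with $\beta$ dual feasible. Then $z^\beta$ is a solution by (b), and $y^\beta$ vanishes only on $\beta$. So $\beta$ meets every block and is complementary. Since $\mathrm{RAN}(M)$ is solid, its points outside the boundaries of all the cones $\Gamma_\beta$ are dense in it. Therefore

$$\mathrm{RAN}(M)=\bigcup_{\beta\in\mathcal B}\Gamma_\beta, \tag{3.3}$$

and $\mathcal B$ is nonempty.

*Condition* (ii). Let $\beta\in\mathcal B$ and $a\in J_j\setminus\beta$. We claim that

$$\beta[a]\in\mathcal B\quad\Longleftrightarrow\quad T^\beta_{aj}>0. \tag{3.4}$$

If $T^\beta_{aj}=0$, then $\beta[a]$ is not a basis. If $T^\beta_{aj}<0$, then the interiors of $\Gamma_\beta$ and $\Gamma_{\beta[a]}$ meet, so $\beta[a]\notin\mathcal B$. Let $T^\beta_{aj}>0$, and take $q^0$ in the relative interior of the common facet of these two cones. Solvable points outside $\Gamma_\beta$ occur arbitrarily near $q^0$. By (3.3), $q^0\in\Gamma_\gamma$ for some $\gamma\in\mathcal B$ other than $\beta$. By (3.2), $\gamma\subseteq\beta\cup\{a\}$, so $\gamma=\beta[a]$. This proves (3.4), and hence (ii).

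*Sign of the determinants.* We claim that $\det A_\beta$ has the same sign for all $\beta\in\mathcal B$. Take a connected open set whose closure is $\mathrm{RAN}(M)$. Remove from it the subspaces $\{q:y^\beta_a=y^\beta_c=0\}$, where $\beta\in\mathcal B$ and $a,c$ are distinct rows outside $\beta$. These finitely many subspaces have codimension two. The remaining set $O$ is therefore connected, and it meets every $\Gamma_\beta$ with $\beta\in\mathcal B$.

Suppose that both signs occur. Grouping the cones in (3.3) by sign covers $O$ by two closed sets, each of which meets $O$. So some point of $O$ lies in $\Gamma_\beta\cap\Gamma_\gamma$, where $\beta,\gamma\in\mathcal B$ have determinants of opposite signs. At that point $y^\beta$ has at most one zero outside $\beta$. By (3.2), $\gamma=\beta[a]$ for some $a$. This contradicts (3.4) and (2.2).

*Condition* (iii). Let $a\in J_j$ and $c\in J_l$ be barrier rows at $\beta\in\mathcal B$, and put $T=T^\beta$. Suppose that $T_{al}>0$, so that $j\ne l$. For $\epsilon\ge0$, define $q^\epsilon$ by

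$$y^\beta_a=-\epsilon T_{al},\qquad y^\beta_c=-\epsilon T_{cl},\qquad y^\beta_r=1\quad(r\notin\beta\cup\{a,c\}).$$

For small $\epsilon>0$, the vector $y^\beta+\epsilon Te_l$ is nonnegative. It vanishes at $c$ and at $\beta_i$ for all $i\ne l$. Thus $q^\epsilon$ is solvable, although $q^\epsilon\notin\Gamma_\beta$.

Letting $\epsilon\to0$ and using (3.3), we find $\gamma\in\mathcal B$ with $\gamma\ne\beta$ and $q^0\in\Gamma_\gamma$. By (3.2), $\gamma\subseteq\beta\cup\{a,c\}$. By (3.4), $\gamma$ is neither $\beta[a]$ nor $\beta[c]$. So $\gamma$ arises from $\beta$ by bringing in both $a$ and $c$, and

$$T_{aj}T_{cl}-T_{al}T_{cj}=\det A_\gamma/\det A_\beta>0. \tag{3.5}$$

Put $\mu=p^tA_\gamma^{-1}>0$. Coordinates $j$ and $l$ of the inequality $\mu A_\gamma A_\beta^{-1}=p^tA_\beta^{-1}>0$ give

$$\mu_lT_{cj}>-\mu_jT_{aj}\ge0,\qquad \mu_jT_{al}>-\mu_lT_{cl}\ge0.$$

Multiplying, we get $T_{al}T_{cj}>T_{aj}T_{cl}$, contrary to (3.5). □

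Together with Proposition 2.1, the two theorems give the following characterization.

COROLLARY 3.1. *If $M$ is nondegenerate or a $Q_0$-matrix, then each of conditions* (a) *and* (b) *of Theorem 3.2 holds if and only if $M$ is vertical block weak hidden $Z$. An arbitrary $M$ is vertical block weak hidden $Z$ if and only if $\mathrm{RAN}(M)$ is solid and one of these conditions holds.*

*Remark* 3.1. For a weak hidden $Z$-matrix and any $q$, minimize $p^tz$ over $\mathrm{FEA}(q,M)$. By (i), this program is never unbounded. If it is infeasible, or if the optimum found violates (1.2), then VLCP$(q,M)$ has no solution.

For rational $M$, a vertex of the system $p^tA_\beta^{-1}\ge e^t$, $\beta\in\mathcal B$, has polynomial size by Cramer's rule. Once such a $p$ is known, VLCP$(q,M)$ is settled in polynomial time for every rational $q$. We do not claim that $p$ can be found in polynomial time.

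*Remark* 3.2. Solidity cannot be omitted from Theorem 3.2. For $M=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, one feasible point minimizes all coordinates of $z$ and $w$ at once, so it is a solution whenever there is one. Here $\mathrm{RAN}(M)=R^2_+\cup(-R^2_+)$ is not solid, and by Theorem 3.1 the matrix is not weak hidden $Z$.

**4. Comparison with hidden $Z$-matrices.** We first locate the class of [14] inside the new one.

THEOREM 4.1. *Every vertical block hidden $Z$-matrix is vertical block weak hidden $Z$. If $M$, $p$, and $\mathcal B$ satisfy Definition 2.2, the following are equivalent:*

(a) *$M$ is vertical block hidden $Z$.*

(b) *$M$ is a $Q_0$-matrix.*

(c) *For every $\beta\in\mathcal B$, every barrier row of $T^\beta$ is nonpositive in all columns.*

*Proof.* By Theorem 2.1, a hidden $Z$-matrix is a $Q_0$-matrix and satisfies condition (a) of Theorem 3.2. This gives (a) $\Rightarrow$ (b) and, by Corollary 3.1, the first assertion.

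(b) $\Rightarrow$ (a). Every feasible $q$ is solvable, so Theorem 3.1 supplies the cone required in Theorem 2.1.

(b) $\Rightarrow$ (c). Suppose that a barrier row $a$ has $T^\beta_{al}>0$. Define $q$ by $y^\beta_a=-\epsilon T^\beta_{al}$ and $y^\beta_r=1$ for $r\notin\beta\cup\{a\}$. For small $\epsilon>0$, the vector $y^\beta+\epsilon T^\beta e_l$ is nonnegative, so $q$ is feasible and hence solvable. Since (3.1) holds, the proof of Theorem 3.1 gives $y^\beta\ge0$, a contradiction.

(c) $\Rightarrow$ (b). Let $y=Az+b\ge0$, and choose $\beta\in\mathcal B$ satisfying (3.1). By (2.1) and (c), $y^\beta_a\ge y_a\ge0$ for every barrier row $a$. Thus $z^\beta$ is a solution. □

From now on the matrices are square, and we identify complementary bases with index sets as in Remark 2.1.

*Example* 4.1. Let

$$M=\begin{bmatrix}3&1&1\\1&1&-2\\1&-2&1\end{bmatrix},\qquad p^t=(2,1,1).$$

Let $\mathcal B$ consist of the six index sets with positive principal minor.

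| $\alpha$ | $\det M_{\alpha\alpha}$ | $p^tA_\beta^{-1}$ | barrier row |
|---|---|---|---|
| $\emptyset$ | $1$ | $(2,1,1)$ | none |
| $\{1\}$ | $3$ | $(2/3,1/3,1/3)$ | none |
| $\{2\}$ | $1$ | $(1,1,3)$ | $w_3$ |
| $\{3\}$ | $1$ | $(1,3,1)$ | $w_2$ |
| $\{1,2\}$ | $2$ | $(1/2,1/2,3/2)$ | $w_3$ |
| $\{1,3\}$ | $2$ | $(1/2,3/2,1/2)$ | $w_2$ |

The remaining principal minors are $-3$ and $-15$. The table verifies (i), and (ii) follows from (2.2). Condition (iii) holds because no basis has two barrier rows. Hence minimizing $2z_1+z_2+z_3$ settles the problem for every $q$.

At $\alpha=\{2\}$, the barrier row has the entry $3$ in column $1$, so $M$ is not hidden $Z$. Indeed, $q=(0,-1,-1)^t$ is feasible but not solvable. The inequalities behind the table and the positive entry are strict. Every matrix sufficiently near $M$ is therefore weak hidden $Z$ and not hidden $Z$.

A *hidden $K$-matrix* is a hidden $Z$-matrix with positive principal minors. Bordering such a matrix gives members of the new class in every order.

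PROPOSITION 4.1. *Let $M=\left[\begin{smallmatrix}H&U\\V&N\end{smallmatrix}\right]$ be square, with $H$ a hidden $K$-matrix. Suppose that*

$$N-V_{\cdot\alpha}H_{\alpha\alpha}^{-1}U_{\alpha\cdot}\le0 \tag{4.1}$$

*for every index set $\alpha$ of $H$, including the empty set. Then $M$ is weak hidden $Z$.*

*Proof.* Let $\mathcal B$ consist of these sets $\alpha$. In the principal pivot transform on $\alpha$, the leading block has a positive diagonal, and the trailing block is the matrix in (4.1). This gives (ii) and (iii).

Each $A_\beta$ has the form $\left[\begin{smallmatrix}B&U'\\0&I\end{smallmatrix}\right]$, where row $i$ of $B$ is row $i$ of $I$ or of $H$. By [14, Theorem 4.1(c)], there is a nonsingular $X$ such that every $BX$ is a $Z$-matrix with positive principal minors. Hence $(BX)^{-1}\ge0$. For $p^t=(e^tX^{-1},\tau e^t)$ we obtain

$$p^tA_\beta^{-1}=\big(e^t(BX)^{-1},\ \tau e^t-e^t(BX)^{-1}U'\big),$$

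which is positive for all $\beta\in\mathcal B$ when $\tau$ is large. □

Condition (4.1) holds for arbitrary $U$ and $V$ once the entries of $N$ are sufficiently negative. Deciding exactly when it holds is hard, and this yields our last result. The reduction is in the spirit of Coxson's theorem on $P$-matrices [6].

THEOREM 4.2. *It is coNP-hard to decide whether a rational nondegenerate square matrix is weak hidden $Z$.*

*Proof.* Let a graph on $n$ vertices and an integer $t$ with $1\le t\le n$ be given. Let $\sigma$ be the largest size of an independent set. Deciding whether $\sigma\ge t$ is NP-complete [9].

Let $W$ be the identity minus the adjacency matrix. For vertex sets $\alpha_1$ and $\alpha_2$, the sum $s(\alpha_1,\alpha_2)$ of the entries of $W_{\alpha_1\alpha_2}$ is at most $|\alpha_1\cap\alpha_2|$ minus the number of edges inside $\alpha_1\cap\alpha_2$. Deleting one end of each such edge shows that this is at most $\sigma$. Equality holds when $\alpha_1=\alpha_2$ is a largest independent set.

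Define

$$M=\begin{bmatrix}I&-W&0&0\\0&I&0&e\\0&0&1&n\\-e^t&0&1&\tfrac12-t\end{bmatrix},$$

and call the last two indices $g$ and $h$. Let $H$ be the leading submatrix of order $2n+1$. All its principal minors equal $1$. Replacing $W$ in $H$ by its entrywise absolute value gives a $Z$-matrix $X$ with $X^{-1}\ge0$, and $HX$ is also a $Z$-matrix. Taking $r^t=e^tX^{-1}$ and zero for the second multiplier shows that $H$ is hidden $K$.

An index set $\alpha$ of $H$ consists of two vertex sets $\alpha_1,\alpha_2$ and possibly $g$. The scalar in (4.1) is

$$\varphi(\alpha)=\tfrac12-t+s(\alpha_1,\alpha_2)-\begin{cases}n,&g\in\alpha,\\0,&g\notin\alpha.\end{cases}$$

It equals the principal minor of $M$ on $\alpha\cup\{h\}$. It is never zero, so $M$ is nondegenerate, and it is negative whenever $g\in\alpha$.

If $\sigma<t$, then $\varphi$ is always negative, and $M$ is weak hidden $Z$ by Proposition 4.1.

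Let $\sigma\ge t$, and fix $\alpha$ with $\varphi=\varphi(\alpha)>0$. Then $g\notin\alpha$ and $\varphi<n$. The principal pivot transform on $\alpha$, restricted to $\{g,h\}$, is

$$L=\begin{bmatrix}1&n\\1&\varphi\end{bmatrix}.$$

Suppose that $p$ and $\mathcal B$ satisfy Definition 2.2. By (2.2) and (ii), $\mathcal B$ is closed under adding or deleting one index whenever the principal minor keeps its sign. The sets with positive minor are connected by such steps, as one sees by first deleting $h$. The sets with negative minor are also connected, as one sees by first adding $g$. So $\mathcal B$ contains all sets of one sign.

In the positive case, $\alpha\cup\{g\}\in\mathcal B$. There the row of $w_h$ has the entry $\varphi-n<0$ in column $h$ and the entry $1$ in column $g$. By Lemma 3.1 it is still a barrier row at $\alpha$, contrary to $\varphi>0$.

In the negative case, $\alpha\cup\{g,h\}\in\mathcal B$. There the transform restricted to $\{g,h\}$ is

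$$L^{-1}=\frac1{n-\varphi}\begin{bmatrix}-\varphi&n\\1&-1\end{bmatrix},$$

which violates (iii). Thus $M$ is weak hidden $Z$ if and only if $\sigma<t$. □

*Remark* 4.1. The family $\mathcal B$ in Definition 2.2 may be exponentially large. By Theorem 4.2 and Corollary 3.1, unless NP = coNP, the least element property for solvable problems has no certificate of polynomial size that can be checked in polynomial time, even for nondegenerate square matrices. Under the same assumption, $\mathcal B$ cannot be replaced by a short witness such as the $X$, $Y$, $r$, $s$ of a hidden $Z$-matrix.
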